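# The Average Algebraic Complexity of Fitting the Triangular Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimate of the mode of a triangular distribution is one of the observations, and the usual method for finding it begins by sorting them. We determine how much of this work can be avoided by algebraic computation trees that are correct on every sample. The optimal expected cost is $\Theta(n)$ for triangular samples of size $n$, but $\Theta(n\log n)$ for uniform samples. For any continuous sampling distribution that satisfies a mild tail condition, we express the optimal expected cost through the level sets of the expected log-likelihood. The expression is correct up to constant factors when the distribution function crosses the diagonal finitely often, and up to a factor $O(\log\log n)$ in general. Examples attain the orders $n\log\log n$ and $n(\log n)^\gamma$, for every $0<\gamma<1$.

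## 1 Introduction

Let $f_\theta$ be the triangular density on the unit interval with mode $\theta$, so that

$$f_\theta(x)=2\min\left\{\frac{x}{\theta},\frac{1-x}{1-\theta}\right\}$$

for $0<\theta<1$, while $f_0(x)=2(1-x)$ and $f_1(x)=2x$. Given data $x=(x_1,\dots,x_n)\in(0,1)^n$, a maximum likelihood (ML) estimate is a maximizer of $\mathcal L_n(\theta)=\prod_i f_\theta(x_i)$. Kotz and Van Dorp (2004, Ch. 1) describe the model and its uses.

Oliver (1972) showed that the ML estimate is a *match*, that is, an order statistic $x_{(j)}$ lying between $(j-1)/n$ and $j/n$. Let $M_n$ count the matches in an independent and identically distributed (IID) sample from a continuous distribution function $F$. Huang and Shen (2007) conjectured that $\mathbb E(M_n)$ stays near 2 for triangular samples, and proved that it has order $\sqrt n$ for uniform samples. Limit laws for the closely related crossing counts of empirical distribution functions appear in Nair et al. (1986).

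Nguyen and McLachlan (2016b) derived the formula

$$\mathbb E(M_n)=1+\sum_{j=1}^{n-1}\binom nj F(j/n)^j\,[1-F(j/n)]^{n-j}.\tag{1}$$

They deduced that $\mathbb E(M_n)=O(\sqrt n)$ for every $F$, and applied (1) to the conjecture. Their motivation was computational. Sorting and then evaluating $\mathcal L_n$ at each match has expected cost

$$O\big(n[\log n+\mathbb E(M_n)]\big)\tag{2}$$

(Nguyen and McLachlan, 2016a), so boundedness of $\mathbb E(M_n)$ gives $O(n\log n)$. Keeping running products gives that order for every sample. We know of no better published bound, and of no superlinear lower bound, even in the worst case.

In this article, we work with the algebraic computation trees of Ben-Or (1983). Each step either applies one of $+,-,\times,\div,\sqrt{\ }$ to inputs, real constants or earlier results, or branches on a sign. The cost is the number of steps executed. Let $T_n(F)$ be the infimum of the expected cost, under IID sampling from $F$, over trees that return an ML estimate for every $x\in(0,1)^n$. A tree may be designed with full knowledge of $F$ and $n$.

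We prove that $T_n(F)=\Theta(n)$ for triangular $F$, and that $T_n(F)=\Theta(n\log n)$ for uniform $F$. Thus, although the estimate is a single order statistic, finding it can be as expensive as sorting, even on average. Both results follow from bounds for all continuous $F$ satisfying a tail condition. These bounds agree up to constant factors when $F(t)-t$ changes sign finitely often, and otherwise differ by a factor of at most $O(\log\log n)$.

The lower bound uses Ben-Or's estimate for the number of connected components of a semialgebraic set. It also uses Vitushkin's idea of counting the boxes that meet a set through the components of its coordinate sections; see Yomdin and Comte (2004). What connects these tools to our problem is a convexity property of the triangular likelihood. Afshani et al. (2017) obtained lower bounds that are optimal for each input distribution for several geometric problems. Their trees use multilinear tests on boundedly many input points, and so do not cover comparisons of likelihood values.

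Our algorithm combines median splitting with pruning, as in Kirkpatrick and Seidel (1986). Its pruning rule is of the type introduced by Piyavskii (1972) and Shubert (1972). For such rules, Bachoc et al. (2021) describe the number of function evaluations through level sets.

Section 2 states the general bounds. Section 3 specializes them to triangular and uniform samples, and Section 4 gives further examples. The proofs are collected in Section 5.

## 2 General Results

Fix $\kappa_0<\infty$. Throughout this section, $F$ is a continuous distribution function on $[0,1]$ such that

$$\kappa(F)=\int_0^1\frac{\sqrt{F(t)[1-F(t)]}}{t(1-t)}\,dt\le\kappa_0,\tag{3}$$

and $n\ge n_0$, where $n_0$ depends only on $\kappa_0$. The integral is finite for every bounded density and every beta distribution. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Let $F_x$ be the empirical distribution function of $x$. Differentiation gives

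$$\ell_x(\theta):=\frac1n\log\frac{\mathcal L_n(\theta)}{\mathcal L_n(0)}=\int_0^\theta\frac{t-F_x(t)}{t(1-t)}\,dt.\tag{4}$$

Define $\ell_F$ by the same integral with $F$ in place of $F_x$. For an IID sample $X$, we have $\mathbb E|F_X(t)-F(t)|\le\sqrt{F(t)[1-F(t)]/n}$. Hence

$$D=\max_\theta|\ell_X(\theta)-\ell_F(\theta)|\quad\text{satisfies}\quad\mathbb E(D)\le\kappa_0/\sqrt n.\tag{5}$$

Put $\Delta(t)=\max\ell_F-\ell_F(t)$ and $A_\epsilon=\{t:\Delta(t)\le\epsilon\}$. Write $\mu(\epsilon)=|A_\epsilon|$ for the Lebesgue measure of this set, and let

$$H_n=\int_{1/n}^1\mu(\epsilon)\frac{d\epsilon}{\epsilon}=\int_0^1\log^+\frac1{\max\{\Delta(t),1/n\}}\,dt,\qquad G_n=\sup_{1/n\le\epsilon\le1}\mu(\epsilon)\log\frac1\epsilon .$$

**Theorem 1.** *There is a deterministic algorithm, not depending on $F$, that returns an ML estimate for every sample. Its worst-case cost is $O(n\log n)$, and under (3) its expected cost is at most $Cn(1+H_n)$.*

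The lower bound rests on three lemmas. The first two show that $F$ resembles the uniform distribution wherever many parameters are nearly optimal.

**Lemma 1.** *If $u,v\in A_\epsilon$ and $v-u\ge\sqrt\epsilon>0$, then $F(u)\le v$ and $F(v)\ge u$.*

**Lemma 2.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $W\subset[0,1]$ be a closed interval with $\rho=|W\cap A_\epsilon|\ge\epsilon^{1/1000}$. Then there are a number $d\ge\epsilon^{1/4}$ and $K$ disjoint closed intervals, called cells, in the interior of $W$, such that:*

1. *$Kd\ge\rho/32$ and $16/K\le\epsilon^{1/10}$.*
2. *Each cell has endpoints in $A_\epsilon$, and its length and $F$-probability are at most $16d$.*
3. *Each cell contains an interval, called its core, that has $F$-probability at least $d$ and lies at distance at least $d$ from both endpoints of the cell.*

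Call a tree *approximate* if, for every $x\in(0,1)^n$, it returns $\tilde\theta\in[0,1]$ with $\mathcal L_n(\tilde\theta)\ge\frac12\max\mathcal L_n$. Exact trees are included.

**Lemma 3.** *Let $0\le a<b\le1$. For $j\ge1$, let $W_j=[a+2^{-j-1}(b-a),\,a+2^{-j}(b-a)]$ and $\epsilon_j\in[1/n,1]$. The expected cost $T$ of any approximate tree satisfies*

$$n\sum_{j\ge1}|W_j\cap A_{\epsilon_j}|\log(1/\epsilon_j)\le C(T+n).$$

Two choices of the intervals $W_j$ give our main result.

**Theorem 2.** *Under (3), the expected cost $T$ of any approximate tree satisfies*

$$T\ge cn(1+G_n).$$

*If $[0,1]$ is a union of $k$ intervals, on each of which $F(t)-t$ is either nonnegative or nonpositive, then also*

$$T\ge cn(1+H_n/k).$$

**Corollary 1.** *Let $F$ be continuous with $\kappa(F)<\infty$.*

1. *If $F(t)-t$ changes sign finitely often, then $T_n(F)=\Theta(n[1+H_n])$, with constants depending only on the number of sign changes.*
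2. *In all cases, $n(1+H_n)\le C\,T_n(F)\log\log n$ for large $n$.*
3. *In all cases,*
$$c\mu(0)\le\liminf_{n\to\infty}\frac{T_n(F)}{n\log n}\le\limsup_{n\to\infty}\frac{T_n(F)}{n\log n}\le C\mu(0).$$

Thus expected cost $o(n\log n)$ is possible exactly when the maximizers of $\ell_F$ form a Lebesgue null set. We do not know whether the factor $\log\log n$ in part 2 can be removed.

The bound (2) can also be strengthened in terms of matches alone.

**Corollary 2.** *Under (3), the algorithm of Theorem 1 has expected cost at most*

$$Cn\sum_{m=1}^n\frac{\mathbb E(M_m)}{m^{3/2}}.$$

*Remark 1.* Linear expected cost therefore holds whenever $\mathbb E(M_n)=O(\sqrt n/\log^{1+\eta}n)$ for some $\eta>0$. This is far weaker than the boundedness conjectured by Huang and Shen (2007).

*Remark 2.* The lower bound depends on the model of computation. With unit-cost rounding, indirect addressing and logarithms, one can distribute the data among the intervals $((j-1)/n,j/n]$. Selecting the single candidate in each interval and using cumulative sums then gives the estimate in $O(n)$ steps.

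## 3 Triangular and Uniform Distributions

Let $F=F_\theta$ be triangular. Since $F(t)\le2t$ and $1-F(t)\le2(1-t)$, we have $\kappa(F)\le2\pi$. Moreover,

$$\ell_F'(t)=\begin{cases}(\theta-t)/[\theta(1-t)],&t<\theta,\\ (\theta-t)/[t(1-\theta)],&t>\theta.\end{cases}$$

Both denominators are at most 1, so $\Delta(t)\ge(t-\theta)^2/2$. Consequently $\mu(\epsilon)\le2\sqrt{2\epsilon}$ and $H_n\le4\sqrt2$.

If instead $F(t)=t$, then $\kappa(F)=\pi$ and $\Delta=0$, so $G_n=H_n=\log n$. Theorems 1 and 2 now give the following.

**Theorem 3.** *For triangular samples, $T_n(F_\theta)=\Theta(n)$, uniformly in $\theta\in[0,1]$. For uniform samples, $T_n(F)=\Theta(n\log n)$. The optimal worst-case cost among algebraic computation trees is also $\Theta(n\log n)$.*

*Remark 3.* The standard two-sided power density of Kotz and Van Dorp (2004, Ch. 3) is $\gamma(f_\theta/2)^{\gamma-1}$. For every $\gamma>1$, its likelihood has the same maximizers in $\theta$ as $\mathcal L_n$. The bounds of Section 2 therefore apply to estimating its mode as well.

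## 4 Further Examples

**Beta samples.** Nguyen and McLachlan (2016b) asked how the number of matches behaves across the beta family. For the computational cost the answer is simple: every non-uniform beta distribution has $T_n(F)=\Theta(n)$.

Indeed, $\Delta$ is analytic and nonconstant on $(0,1)$, so its interior zeros are isolated and of finite order. Near 0, $F(t)$ is a positive power of $t$ times an analytic function. Hence $F(t)-t\sim\lambda t^\gamma$ for some $\lambda\ne0$ and $\gamma>0$, and $\Delta(t)-\Delta(0)\sim\lambda t^\gamma/\gamma$. The same reasoning applies at 1. Thus $\log^+(1/\Delta)$ is integrable and $H_n$ is bounded.

**Many matches at linear cost.** Let $F(t)=t$ on $[0,1/2]$ and $F(t)=1/2+2(t-1/2)^2$ on $[1/2,1]$. By Stirling's formula, each term of (1) with $j\le n/2$ is at least $c/\sqrt n$. So $\mathbb E(M_n)$ has the largest possible order, $\sqrt n$. However, $\ell_F'(t)=(2t-1)^+/t$, so $\Delta$ has only a simple zero at 1 and $T_n(F)=\Theta(n)$. The order of $\mathbb E(M_n)$ therefore does not determine the cost.

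**Intermediate orders.** Fix $\alpha>0$. Let $F(t)=t+\exp(-t^{-\alpha})$ on $(0,1/2]$, and extend $F$ linearly to $F(1)=1$. Then $\kappa(F)<\infty$ and $F(t)\ge t$, so $\Delta$ increases from $\Delta(0)=0$. For $t\le1/2$,

$$(\log2)\,e^{-(t/2)^{-\alpha}}\le\Delta(t)=\int_0^t\frac{e^{-u^{-\alpha}}}{u(1-u)}\,du\le C_\alpha e^{-t^{-\alpha}/2}.$$

Hence $1+H_n$ has the order of $\int_0^1\min\{t^{-\alpha},\log n\}\,dt$, and Corollary 1 gives the three orders in Table 1.

Table 1: Optimal expected cost for the last family of distributions.

| Parameter | $0<\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| Order of $T_n(F)$ | $n$ | $n\log\log n$ | $n(\log n)^{1-1/\alpha}$ |

## 5 Proofs of Theorems

### 5.1 Proof of Theorem 1

By (4), $\ell_x'$ has the sign of $t-F_x(t)$ and satisfies

$$-1/t\le\ell_x'(t)\le1/(1-t)\tag{6}$$

away from the observations. The sign shows that any ML estimate $\hat\theta$ is interior, with $F_x(\hat\theta-)<\hat\theta<F_x(\hat\theta)$. Thus $\hat\theta=x_{(j)}$ for $j=\lceil n\hat\theta\rceil$. This is Oliver's criterion, in a form that permits ties.

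**The algorithm.** Let $m$ decrease through the powers of two, from the least one that is at least $n$ to the greatest one, $m_*$, that is at most $\sqrt n$. A *block* at stage $m$ consists of the observations with ranks in $(p,p']$, where $m$ divides $p$ and $p'=\min\{p+m,n\}$. It is stored unsorted, together with $\prod_{j\le p}x_{(j)}$ and $\prod_{j>p'}(1-x_{(j)})$. Begin with the whole sample as one block, and perform the following at each stage.

1. For each block $B$, form $J_B=[\min B,\max B]\cap[p/n,p'/n]$. Discard $B$ if $J_B$ is empty.
2. Let $V_B$ be the larger value of $\mathcal L_n$ at the endpoints of $J_B$. Discard $B$ if $8^mV_B<\max_{B'}V_{B'}$.
3. If $m>m_*$, split each survivor into blocks of the next stage by linear-time selection (Blum et al., 1973), and update the products.

Finally, sort the survivors, evaluate $\mathcal L_n$ at each of their elements, and return the best.

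**Correctness.** Write $h=m/n$. The block $B$ containing rank $\lceil n\hat\theta\rceil$ has $\hat\theta\in J_B$ and $|J_B|\le h$. Apply (6) between $\hat\theta$ and the left endpoint of $J_B$ if $\hat\theta\le1/2$, and the right endpoint otherwise. This gives $V_B\ge e^{-2m}\mathcal L_n(\hat\theta)$. Since $e^2<8$, this block always survives.

**Cost.** The stored products and repeated squaring allow $\mathcal L_n$ to be evaluated in $[\min B,\max B]$ in $O(p'-p+\log n)$ steps. After the final sort, running products allow each evaluation in $O(\log n)$ steps. There are $O(\sqrt n)$ blocks in all. If $Z_m$ observations survive stage $m$, the cost is therefore at most

$$C\Big(n+\sum_mZ_m+Z_{m_*}\log n\Big)=O(n\log n).\tag{7}$$

A survivor has $V_B\ge8^{-m}e^{-2m}\mathcal L_n(\hat\theta)$. Hence $\max\ell_x-\ell_x\le5h$ somewhere in $[p/n,p'/n]$. If this interval lies in $[\sqrt h,1-\sqrt h]$, then (6) gives $\max\ell_x-\ell_x\le6\sqrt h$ throughout it, so it lies in $A_{6\sqrt h+2D}$. The remaining intervals have total length at most $4\sqrt h$. By (5), $\mathbb P(D>\sqrt h)\le\kappa_0/\sqrt m$, and thus

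$$\mathbb E(Z_m)\le n\big[4\sqrt h+\mu(8\sqrt h)+\kappa_0/\sqrt m\big].$$

The values $8\sqrt h$ form a geometric sequence and $\mu$ is monotone, so $\sum_m\mu(8\sqrt h)\le C(1+H_n)$. Also, $\mu(\epsilon)\log(1/\epsilon)\le H_n$ on $[1/n,1]$, which gives $\mu(8n^{-1/4})\log n\le C(1+H_n)$. The expectation of (7) is therefore at most $Cn(1+H_n+\kappa_0n^{-1/4}\log n)$. The last term in parentheses is at most 1 for $n\ge n_0$. ∎

### 5.2 Proof of Lemma 1

Suppose that $F(u)>v$. Since $t(1-t)\le1/4$,

$$\ell_F(u)-\ell_F(v)\ge4\int_u^v(v-t)\,dt=2(v-u)^2>\epsilon,$$

which contradicts $v\in A_\epsilon$. Likewise, $F(v)<u$ would give $\ell_F(v)-\ell_F(u)>\epsilon$, which contradicts $u\in A_\epsilon$. ∎

### 5.3 Proof of Lemma 2

For $k\ge0$, divide $W$ into $16^k$ equal closed intervals. Each has 16 children of length $d_k=16^{-k-1}|W|$. Call an interval *marked* if it meets $A_\epsilon$, and *full* if all its children are marked. The total length $a_k$ of the marked intervals of generation $k$ is nonincreasing in $k$ and lies in $[\rho,1]$. If fewer than half of them are full, then $a_{k+1}\le(31/32)a_k$.

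For small $\epsilon$, we have $d_0\ge\rho/16\ge\epsilon^{1/8}$. So at least $\frac18\log_{16}(1/\epsilon)-1$ generations have $\epsilon^{1/4}\le d_k\le\epsilon^{1/8}$. If fewer than half of the marked intervals were full in each of these generations, then

$$\rho\le(31/32)^{\frac18\log_{16}(1/\epsilon)-1}\le\tfrac{32}{31}\epsilon^{1/800}<\epsilon^{1/1000}$$

for small $\epsilon$, a contradiction. Hence one of them, with $d=d_k$, has $K\ge\rho/(32d)$ full intervals. For small $\epsilon$, we also have $16/K\le512\,\epsilon^{1/8-1/1000}\le\epsilon^{1/10}$.

In each full interval, choose $e_1,\dots,e_8\in A_\epsilon$ from children $1,3,\dots,15$. Consecutive points are at least $d\ge\sqrt\epsilon$ apart. Take $[e_2,e_7]$ as the cell and $[e_3,e_6]$ as its core. The cells are disjoint because each is interior to its full interval. Lemma 1 gives

$$F(e_7)-F(e_2)\le e_8-e_1\le16d,\qquad F(e_6)-F(e_3)\ge e_5-e_4\ge d.\qquad∎$$

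### 5.4 Proof of Lemma 3

We show that moving almost all observations in the cells to cell endpoints, while nearly preserving a few products, must raise the maximum likelihood. A correct tree has to detect this, and a short computation cannot do so for most samples.

**Step 1: Reduction.** Replace each $\epsilon_j$ by its cube root. This loses at most a factor 3 in the sum, and ensures that $\epsilon_j\ge n^{-1/3}$. Put $\rho_j=|W_j\cap A_{\epsilon_j}|\le2^{-j}$.

Indices with $\epsilon_j>\epsilon_0$ contribute $O(1)$ to $\sum_j\rho_j\log(1/\epsilon_j)$. So do indices with $\rho_j<\epsilon_j^{1/1000}$, since for them $\rho_j\le2^{-j/2}\epsilon_j^{1/2000}$. Discard both kinds. Each remaining index has $2^{-j}\ge n^{-1/3000}$, so their number $r$ is at most $\log_2n$. We may assume that $r\ge1$. From now on, $j$ ranges over these indices. Lemma 2 provides $d_j$ and $K_j$ cells in $W_j$.

**Step 2: Good samples and their classes.** Extend the tree by $O(n)$ steps so that it computes $\Lambda(x)=\mathcal L_n(\tilde\theta)/\mathcal L_n(0)$. For every input,

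$$n\max\ell_x-\log2\le\log\Lambda(x)\le n\max\ell_x.\tag{8}$$

Let $\tau\le C(T+n)$ be four times the expected cost of the extended tree. Call a sample *good* if:

- its cost is at most $\tau$;
- $D\le n^{-1/3}$;
- for each $j$, at least $n\rho_j/64$ observations lie in the cores within $W_j$.

By Markov's inequality and (5), the first two conditions fail with probabilities at most $1/4$ and $\kappa_0n^{-1/6}$. Each count in the third is binomial, with mean at least $n\rho_j/32\ge n^{0.99}/32$. By Chebyshev's inequality, the third fails with probability at most $128rn^{-0.99}$. A sample is thus good with probability at least $1/2$ when $n\ge n_0$.

Let $I_j$ index the observations lying in the cells within $W_j$. Condition on all the sets $I_j$ and on the values of all other observations. Fix a choice for which the conditional probability of a good sample is at least $1/2$. From here on, only the coordinates in $\bigcup_jI_j$ vary. They are conditionally independent, and a coordinate in $I_j$ falls in any given cell with probability at most

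$$\frac{16d_j}{K_jd_j}\le\epsilon_j^{1/10}.\tag{9}$$

Place two points of $\prod_jW_j^{I_j}$ in the same *class* if they follow the same path of the extended tree and agree in the integer parts of the $2r+1$ numbers

$$\log\Lambda(x),\qquad\sum_{i\in I_j}\log x_i,\qquad\sum_{i\in I_j}\log(1-x_i).\tag{10}$$

On $W_j$, each of $t$ and $1-t$ varies by a factor of at most 2. Each sum in (10) therefore has at most $n+2$ possible integer parts. On good samples, the same holds for $\log\Lambda$, by (8) and the bound on $D$. Hence at most $3^\tau(n+2)^{2r+1}\le C^{\tau+n}$ classes contain a good sample.

Ben-Or (1983) showed that a subset of $\mathbb R^N$ defined by polynomial equations and $h$ strict or weak polynomial inequalities, all of degree at most 2, has at most $2\cdot3^{N+h-1}$ connected components. Consider a class containing a good sample, and introduce variables for the results along its path. A division $u=v/w$ becomes $uw=v$ and $ww'=1$, and a square root becomes $u^2=v$ and $u\ge0$. The conditions from (10) place $\Lambda$ and certain products between constants, and need only $O(n)$ further variables and inequalities.

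The class is thus a projection of such a set with $N+h=O(\tau+n)$. Fixing coordinates only adds equations. So *every section of the class obtained by fixing some coordinates has at most $C^{\tau+n}$ components*.

**Step 3: Many observations must avoid the endpoints.** A *box* is a product of cells, with one cell within $W_j$ for each $i\in I_j$. A coordinate of a point in a box is *free* if it is not an endpoint of its cell.

*Claim.* If $x$ is good, and $x'$ lies in the same class and the same box, then $x'$ has at least $2^{-19}n\rho_j$ free coordinates in $I_j$, for every $j$.

To prove this, let $y_i$, $y_i'$ and $s$ be the logits of $x_i$, $x_i'$ and $\theta$, where the logit of $t$ is $\log[t/(1-t)]$. Put $g(s)=\log(1+e^s)$. The definition of $f_\theta$ gives

$$n\ell_x(\theta)=ng(s)-\sum_i(s-y_i)^+.\tag{11}$$

Since $g(y_i)=-\log(1-x_i)$, agreement in (10) implies that, for each retained index $l$,

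$$\Big|\sum_{i\in I_l}(y_i-y_i')\Big|\le2,\qquad\Big|\sum_{i\in I_l}[g(y_i)-g(y_i')]\Big|\le1.\tag{12}$$

Fix $j$. Let $t_0<\dots<t_R$ be the endpoints of the cells within $W_j$, with logits $s_0<\dots<s_R$. By (8) and (10), $n\max\ell_{x'}\le n\max\ell_x+2$. Since $t_k\in A_{\epsilon_j}$ and $x$ is good, $\ell_x(t_k)\ge\max\ell_x-3\epsilon_j$. Therefore

$$n[\ell_{x'}(t_k)-\ell_x(t_k)]\le2+3n\epsilon_j.\tag{13}$$

Let $q$ be the piecewise linear interpolant of $g$ at $s_0,\dots,s_R$. Put $\beta=q-g$, which is nonnegative and vanishes at each $s_k$. As $g$ is convex and $0<g'<1$, on $[s_0,s_R]$ we can write

$$q(y)=\alpha_0+\alpha_1y+\phi(y),\qquad\phi(y)=\sum_{k=1}^{R-1}w_k(s_k-y)^+,$$

where $0<\alpha_1<1$, $w_k\ge0$ and $\sum_kw_k\le1$. Multiply (13) by $w_k$, sum over $k$, and use (11) to obtain

$$\sum_i[\phi(y_i)-\phi(y_i')]\le2+3n\epsilon_j.$$

The fixed observations contribute nothing to this sum. On the logit image of each other $W_l$, the function $\phi$ is affine with slope in $[-1,0]$. On $[s_0,s_R]$, it equals $\beta(y)+g(y)-\alpha_0-\alpha_1y$. By (12), for large $n$,

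$$\sum_{i\in I_j}[\beta(y_i)-\beta(y_i')]\le2+3n\epsilon_j+3r\le4n\epsilon_j.\tag{14}$$

Let $\sigma=\min_{t\in W_j}t(1-t)$. On $W_j$ we have $\sigma\le t(1-t)\le4\sigma$. At the logit of $t$, $g''$ equals $t(1-t)$, and the derivative of the logit is $1/[t(1-t)]$. On a cell with logit endpoints $u<v$, the interpolation error is $\beta(y)=\frac12g''(\xi)(y-u)(v-y)$ for some $\xi\in[u,v]$. Consequently,

$$\beta\le2^7d_j^2/\sigma\ \text{ on the cells},\qquad\beta\ge2^{-5}d_j^2/\sigma\ \text{ on the cores}.$$

Since $x$ is good, $\sum_{i\in I_j}\beta(y_i)\ge2^{-11}n\rho_jd_j^2/\sigma$. We may take $\epsilon_0$ small enough that $\rho_jd_j^2/\sigma\ge\epsilon_j^{0.501}\ge2^{14}\epsilon_j$. Then (14) gives

$$\sum_{i\in I_j}\beta(y_i')\ge2^{-12}n\rho_jd_j^2/\sigma.$$

Only free coordinates contribute, and each contributes at most $2^7d_j^2/\sigma$. This proves the claim.

**Step 4: Counting boxes.** For each box $B$ containing a good sample, choose one such sample and let $S$ be its class. Choose $x'\in S\cap B$ with the fewest free coordinates. Let $U$ be the set of their indices, and let $z=(x_i')_{i\notin U}$ list the remaining coordinates, which are cell endpoints. Let $\Pi$ be the affine subspace on which those remaining coordinates equal $z$.

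By the choice of $x'$, the set $S\cap\Pi$ misses the relative boundary of the face $B\cap\Pi$. The component of $S\cap\Pi$ containing $x'$ therefore lies in $B$. Distinct boxes are disjoint, so by Step 2 each triple $(S,U,z)$ arises from at most $C^{\tau+n}$ boxes.

Let $\pi_i(z_i)$ be the conditional probability that $X_i$ lies in the cell with endpoint $z_i$. By (9) and the claim, each box giving the triple $(S,U,z)$ has conditional probability at most

$$\exp\Big(-\frac{2^{-19}}{10}\,n\sum_j\rho_j\log\frac1{\epsilon_j}\Big)\prod_{i\notin U}\pi_i(z_i).$$

Each cell has two endpoints, so the last product sums to at most $2^n$ over $z$. There are at most $2^n$ choices of $U$ and $C^{\tau+n}$ choices of $S$. Since these boxes cover the good samples,

$$\frac12\le C^{\tau+n}\exp\Big(-cn\sum_j\rho_j\log\frac1{\epsilon_j}\Big).$$

Taking logarithms and restoring the indices discarded in Step 1 completes the proof. ∎

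### 5.5 Proof of Theorem 2

Suppose that, on some input, neither the computation nor the output uses $x_i$. Changing $x_i$ then leaves $\tilde\theta$ unchanged. If $\tilde\theta>0$, let $x_i\to0$, so that $\mathcal L_n(\tilde\theta)/\mathcal L_n(0)\to0$. If $\tilde\theta=0$, let $x_i\to1$, so that $\mathcal L_n(\tilde\theta)/\mathcal L_n(1)\to0$. Both are impossible for an approximate tree. Each step uses at most two inputs, so $T\ge(n-1)/2$. The right-hand side in Lemma 3 is therefore at most $CT$.

Reflecting the data and the output about $1/2$ costs $n+1$ steps, preserves (3), and replaces $\Delta(t)$ by $\Delta(1-t)$. We may thus reflect freely.

For the first bound, fix $\epsilon\in[1/n,1]$. After reflection, $|A_\epsilon\cap[0,1/2]|\ge\mu(\epsilon)/2$. Lemma 3 with $a=0$, $b=1$ and every $\epsilon_j=\epsilon$ gives $n\mu(\epsilon)\log(1/\epsilon)\le CT$.

For the second bound, put $\psi=\log^+(1/\max\{\Delta,1/n\})$. One of the $k$ intervals, say $[a,b]$, has $\int_a^b\psi\ge H_n/k$. On it, $\Delta$ is monotone, and after reflection it is nondecreasing. Put $u_j=a+2^{-j}(b-a)$ and $\epsilon_j=e^{-\psi(u_j)}$. Whenever $\psi(u_j)>0$, we have $W_j=[u_{j+1},u_j]\subset A_{\epsilon_j}$. By Lemma 3,

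$$\frac{H_n}k\le\sum_{j\ge1}(u_{j-1}-u_j)\psi(u_j)=2\sum_{j\ge1}|W_j\cap A_{\epsilon_j}|\log\frac1{\epsilon_j}\le\frac{CT}n.\qquad∎$$

### 5.6 Proof of Corollary 1

Part 1 is immediate from Theorems 1 and 2. For the other parts, write $H_n=\int_0^{\log n}\mu(e^{-z})\,dz$. The integrand is at most $\min\{1,G_n/z\}$, so $H_n\le1+G_n\log\log n$. With Theorem 2, this gives part 2. Part 3 follows from the two theorems because $G_n\ge\mu(0)\log n$ and $H_n/\log n\to\mu(0)$. ∎

### 5.7 Proof of Corollary 2

Fix $m$ and put $\epsilon=m^{-3}$. At least $m\mu(\epsilon)-\sqrt m$ of the intervals $[j/m,(j+1)/m]$ meet $A_\epsilon$ in measure at least $\sqrt\epsilon$. For each of them, Lemma 1 and the monotonicity of $F$ give

$$F(j/m)\le(j+1)/m,\qquad F((j+1)/m)\ge j/m.$$

Remove the intervals whose $F$-probability exceeds $m^{-2/3}$, and those with $\min\{j,m-j\}<2m^{2/3}$. At least $m\mu(\epsilon)-Cm^{2/3}$ remain. For each of these, $t=j/m$ and $p=F(t)$ satisfy $|p-t|\le m^{-2/3}$ and $p(1-p)\ge m^{-1/3}/2$. The inequality $\log u\le u-1$ yields

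$$t\log\frac tp+(1-t)\log\frac{1-t}{1-p}\le\frac{(p-t)^2}{p(1-p)}\le\frac2m.$$

By Stirling's formula, the $j$th term of (1) for sample size $m$ is then at least $e^{-2}\binom mjt^j(1-t)^{m-j}\ge c/\sqrt m$. Summing these terms gives

$$\mu(m^{-3})\le C\big[m^{-1/2}\mathbb E(M_m)+m^{-1/3}\big].$$

Finally, since $\sum_m m^{-4/3}<\infty$ and $\mathbb E(M_1)=1$,

$$1+\frac{H_n}3\le1+\int_1^n\mu(z^{-3})\frac{dz}z\le1+\sum_{m=1}^n\frac{\mu(m^{-3})}m\le C\sum_{m=1}^n\frac{\mathbb E(M_m)}{m^{3/2}}.$$

Theorem 1 completes the proof. ∎
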